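\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hJ}{\widehat J}

\title{Stationary laws of Markov-switching volatility models:\\
How many regimes replace a jump?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
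Behme's Markov-switching COGARCH and Barndorff-Nielsen--Shephard models let the
volatility jump when the regime changes. We measure what these jumps add to the range of
stationary laws. With them, two regimes approximate every distribution on $[0,1]$
arbitrarily well. Without them, no fixed number of regimes does, whatever the driving
L\'evy processes: with $N$ regimes, the worst-case error over distributions on $[0,1]$
has exact order $N^{-3/2}$ in every Wasserstein distance $W_p$, $1\le p<\infty$. The
main step is the lower bound. It follows from a rigidity property: if the stationary
volatility is sharply concentrated near a suitable finite set, then a fixed part of its
mass lies near at most $N$ points of that set.
\end{abstract}

\section{Introduction}

A basic question about a stochastic volatility model is which marginal distributions it
can produce. In the BNS model of Barndorff-Nielsen and Shephard \cite{BNS}, the squared
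volatility solves
\[
\dd V_t=-\lambda V_t\dd t+\dd L_{\lambda t}
\]
for a subordinator $L$, and the stationary laws are the selfdecomposable laws on
$\RR_+$. In the COGARCH model of Kl\"uppelberg, Lindner and Maller \cite{KLM04},
\[
\dd V_t=V_{t-}\Big(\log\delta\dd t+\frac{\lambda}{\delta}\dd[L,L]^d_t\Big)+\beta\dd t
\]
for a L\'evy process $L$, and the stationary law is again selfdecomposable
\cite{KLM06}.

More flexibility is gained when the parameters depend on a finite Markov chain. The
switching COGARCH models of \cite{LiLiu,MbaMwambi} join pieces of ordinary COGARCH
paths, so that the volatility is continuous when the regime changes. Behme
\cite{Behme} treats both models as Markov modulated generalized Ornstein--Uhlenbeck
(MMGOU) processes in the sense of \cite{BS}. A principal new feature of her MSCOGARCH
and MSBNS models is a random \emph{switch jump}
\begin{equation}\label{eq-switch}
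V\longmapsto e^{-\Delta\xi}(V+\Delta\eta)
\end{equation}
at each change of regime. In the remark following \cite[Thm.~4.7]{Behme} she points out
that the stationary MSBNS laws reach well beyond the selfdecomposable ones. This leaves
open how far they reach, and how much of the gain is due to \eqref{eq-switch} rather
than to the switching itself.

We answer both questions in terms of approximation of laws on $[0,1]$. With switch
jumps, two regimes approximate every such law. Without them, let $\cM_N$ be the set of
stationary laws of the squared volatility with at most $N$ regimes, in either of the two
models. We prove that for $1\le p<\infty$
\begin{equation}\label{eq-main}
cN^{-3/2}\le\sup_{\mu\text{ on }[0,1]}\ \inf_{\nu\in\cM_N}W_p(\mu,\nu)\le C_pN^{-3/2},
\qquad N\in\NN,
\end{equation}
with an absolute constant $c>0$. So it can take order $\varepsilon^{-2/3}$ regimes
without switch jumps to imitate, within $\varepsilon$, two regimes with them.

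The exponent has two sources. A mixture of $N$ constant volatility levels gives the
quantization rate $N^{-1}$, cf.\ \cite{GL}. A further factor $N^{-1/2}$ is gained by
using half of the regimes as an Erlang clock that times a small correction. The
difficulty is to show that nothing does better. Counting parameters cannot show this:
the intensity matrix alone has about $N^2$ entries, and the L\'evy measures are
arbitrary.

For one regime, ranges of stationary laws are studied by Behme, Lindner and Maejima
\cite{BLM}. For MMGOU processes there are results on existence \cite{BS}, moments
\cite{BDS} and tails \cite{AB} of the stationary law, but we know of no earlier bound
on their range in terms of the number of regimes. The closest relative of our lower
bound is the theorem of Aldous and Shepp \cite{AS}: the absorption time of a Markov
chain with $N$ transient states has standard deviation at least $N^{-1/2}$ times its
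mean. We borrow their idea of controlling the distance travelled through $N$ states by
the variance of a martingale. Their inequality concerns concentration at one point, and
it has no direct analogue here, as a stationary volatility can be arbitrarily close to
a constant. We need a version for concentration near many points at once, in the
presence of mean reversion and L\'evy jumps.

Section~\ref{S-prelim} puts both models into one form. Section~\ref{S-upper} contains
the constructions and Section~\ref{S-lower} the lower bound. Section~\ref{S-end}
comments on the scope of the results.

\section{Preliminaries}\label{S-prelim}

\subsection{A common form of the two models}

Let $J=(J_t)_{t\in\RR}$ be a stationary irreducible Markov chain on a finite set $S$,
with intensities $q_{ij}$ and stationary law $\pi$. For $j\in S$ let $a_j>0$,
$b_j\ge0$, and let $\nu_j$ be a measure on $\RR_+^2\setminus\{0\}$ that integrates
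$(u+v)\wedge1$. Given $J$, let $\Pi$ be a Poisson random measure with intensity
$\mathrm dt\,\nu_{J_t}(\mathrm du,\mathrm dv)$. We consider
\begin{equation}\label{eq-SDE}
\dd V_t=(b_{J_t}-a_{J_t}V_t)\dd t+\int(uV_{t-}+v)\,\Pi(\mathrm dt,\mathrm du,\mathrm dv).
\end{equation}
Without switch jumps, both models of \cite{Behme} are of this form.
\begin{itemize}
\item In the \emph{MSBNS model}, $a_j=\lambda(j)>0$ and $b_j=0$, and $\nu_j$ is the
image of $\lambda(j)\nu_{L^{(j)}}$ under $y\mapsto(0,y)$. Here $\nu_{L^{(j)}}$ is the
L\'evy measure of a pure-jump subordinator $L^{(j)}$.
\item In the \emph{MSCOGARCH model}, $a_j=-\log\delta(j)>0$ and $b_j=\beta(j)>0$, and
$\nu_j$ is the image of the L\'evy measure of $L$ under
$y\mapsto(\lambda(j)y^2/\delta(j),0)$, where $\lambda(j)\ge0$.
\end{itemize}
Solutions satisfy $V_t=\Phi_{s,t}(V_s)$ for $s\le t$, where
\[
\Phi_{s,t}(y)=A_{s,t}\,y+\int_{(s,t]}A_{r,t}\dd K_r,\qquad
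A_{s,t}=e^{-\int_s^ta_{J_r}\dd r}\prod_{(r,u,v)\in\Pi,\ s<r\le t}(1+u),
\]
and $\mathrm dK_t=b_{J_t}\mathrm dt+\int v\,\Pi(\mathrm dt,\mathrm du,\mathrm dv)$.
If switch jumps \eqref{eq-switch} are present, they are conditionally independent
given $J$, with laws that depend only on the old and the new regime. Each contributes
a factor $e^{-\Delta\xi}$ to $A$ and a jump $e^{-\Delta\xi}\Delta\eta$ to $K$.

\subsection{Stationary laws}

The \emph{stationary law} of a model is the law of
\begin{equation}\label{eq-stat}
V_t=\int_{(-\infty,t]}A_{s,t}\dd K_s,
\end{equation}
provided this integral is a.s.\ finite. We write $\cC_N$ for the set of stationary laws
of all models \eqref{eq-SDE} with $|S|\le N$ and no switch jumps. Throughout,
$\cM_N\subset\cC_N$ denotes either the subset coming from MSBNS models or the subset
coming from MSCOGARCH models. All statements hold for both choices.

By \cite[Thm.~3.3]{BS}, the only other strictly stationary MMGOU processes are
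functions of $J_t$. Without switch jumps these are constant, and point masses on
$\RR_+$ belong to $\cC_1$. So lower bounds for $\cC_N$ cover them too.

\subsection{Notations}

We write $\cP$ for the set of probability measures on $[0,1]$, $W_p$ for the
Wasserstein distance of order $p\in[1,\infty)$, and $d_K$ for the Kolmogorov distance.
The distance from a law to a set of laws is the infimum over that set. For
$\Lambda\subset\RR$ we put $\Lambda^w=\{x:\dist(x,\Lambda)\le w\}$. Lebesgue measure is
denoted by $\operatorname{Leb}$.

\section{Approximation of a prescribed law}\label{S-upper}

\subsection*{Models without L\'evy noise}

The following lemma allows us to work with models that are deterministic between
switches.

\begin{lemma}\label{lem-noise}
Consider a model with $b_j>0$ and $\nu_j=0$ for all $j$, possibly with switch jumps
satisfying $\Delta\xi\ge0$ and $0\le\Delta\eta\le1$. Its stationary law is a
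$W_p$-limit of stationary MSBNS laws, and also of stationary MSCOGARCH laws with all
$\lambda(j)>0$. The approximating models have the same chain and the same switch jumps.
\end{lemma}

\begin{proof}
Let $V_0$, $A$ and $K$ belong to the given model. Then $A_{s,0}\le e^{-a|s|}$ with
$a=\min_ja_j$, and $K_1-K_0$ has all moments.

For the MSBNS model take $\lambda(j)=a_j$, and let $L^{(j)}$ be $\varepsilon$ times a
Poisson process of rate $b_j/(\varepsilon a_j)$. Call the resulting integral
\eqref{eq-stat} $V^\varepsilon_0$. Given $J$ and the switch jumps,
$V_0^\varepsilon-V_0$ is centered, and for $r\ge2$ its $r$th cumulant is at most
$\varepsilon^{r-1}\max_jb_j/a$. Hence all its even moments tend to zero with
$\varepsilon$.

For the MSCOGARCH model take $\delta(j)=e^{-a_j}$, $\beta(j)=b_j$ and
$\lambda(j)=\varepsilon\delta(j)$, and let $L$ jump by $\pm1$ at the points of a unit
rate Poisson process $P$. Then
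$V_0^\varepsilon=\int_{(-\infty,0]}(1+\varepsilon)^{P(s,0]}A_{s,0}\dd K_s$, and
\[
\|V_0^\varepsilon\|_p\le\|K_1-K_0\|_p\sum_{l\ge0}e^{-al}\,e^{(l+1)((1+\varepsilon)^p-1)/p}<\infty
\]
for small $\varepsilon$. Dominated convergence gives $V_0^\varepsilon\to V_0$ in $L^p$.
\end{proof}

\subsection*{Two regimes with switch jumps}

Each of the two kinds of switch jump in \eqref{eq-switch} suffices on its own. The
mechanism is elementary, and similar to the embedding of perpetuities in
\cite[Rem.~1]{BLM}.

\begin{proposition}\label{prop-two}
In both models, every $\mu\in\cP$ is a $W_p$-limit of stationary laws with two regimes
and switch jumps. One may require in addition either $\Delta\xi\equiv0$ or
$\Delta\eta\equiv0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-noise} we may take $\nu_j=0$. For $\varepsilon\in(0,1)$ set
\[
q_{12}=\varepsilon,\quad q_{21}=1,\quad a_1=\varepsilon^2,\quad a_2=1/\varepsilon,\quad b_j=x_0a_j.
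\]
Only switches from $2$ to $1$ carry a jump, each with a new variable $Y$ of law $\mu$.
In the first case $x_0=\varepsilon$ and the jump is $V\mapsto V+Y$. In the second case
$x_0=1$ and the jump is $V\mapsto(Y\vee\varepsilon)V$.

Let $E_1,E_2,\dots$ be the lengths of the completed visits to regime $2$, counted
backwards from time $0$. They are independent and standard exponential. Let $V'$ be the
value of $V$ at the start of the most recent of these visits. In the second case
$V\le1$. In the first case $V_0\le2+\sum_{l\ge1}e^{-(E_1+\dots+E_l)}$, and the same
bound with shifted indices holds for $V'$. So all moments of $V_0$ and $V'$ are bounded
uniformly in $\varepsilon$.

With probability $1/(1+\varepsilon)$ we have $J_0=1$. Just before the last switch $V$
was then equal to $x_0+e^{-E_1/\varepsilon}(V'-x_0)$. Since the jump, $V-x_0$ has been
multiplied by $e^{-\varepsilon E_0}$ with $E_0$ standard exponential. Hence, with $Y$
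the variable of that switch, $V_0-Y\to0$ in probability as $\varepsilon\to0$, and thus
in $L^p$.
\end{proof}

\subsection*{Many regimes without switch jumps}

\begin{lemma}\label{lem-reward}
Let $Y$ be a Markov chain with at most $N$ states and any initial law, and let $r\ge0$
be a function on its states. Then the law of $\int_0^\infty e^{-s}r(Y_s)\dd s$ lies in
the $W_p$-closure of $\cM_N$.
\end{lemma}

\begin{proof}
The integral is bounded by $\max r$. By coupling on bounded time intervals, its law
depends continuously on $r$, on the initial law $\pi$ and on the intensity matrix
$\mathbf R$. So we may assume that $r$ and $\pi$ are positive and that $\mathbf R$ is
irreducible, with stationary law $\varrho$.

Put $a_j=\varrho_j/\pi_j$, $b_j=a_jr(j)$ and $\nu_j=0$. The intensity matrix
$\operatorname{diag}(a)\mathbf R$ has stationary law $\pi$. Let $J$ be the stationary
chain whose time reversal has this matrix. The substitution
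$s=\int_{-t}^0a_{J_u}\dd u$ turns the reversed chain into a copy of $Y$, and it turns
$V_0$ into the given integral. Now apply Lemma~\ref{lem-noise}.
\end{proof}

\begin{theorem}\label{thm-upper}
For each $p\in[1,\infty)$ there is $C_p<\infty$ such that
$W_p(\mu,\cM_N)\le C_pN^{-3/2}$ for all $\mu\in\cP$ and $N\in\NN$.
\end{theorem}

\begin{proof}
We may assume $m=\lfloor N/2\rfloor\ge1$. Let $X$ have law $\mu$, and put
\[
I=\lfloor mX\rfloor\wedge(m-1),\qquad t=\log\frac{2-I/m}{2-X}\in[0,1/m],\qquad
\ell=\lceil m^2t\rceil\vee1\in\{1,\dots,m\}.
\]
The chain $Y$ has $m$ clock states with $r=2$, each left at rate $m^2$. It also has
absorbing states $i=0,\dots,m-1$ with $r(i)=i/m$. It starts in the first clock state.
On leaving the $l$th one it is absorbed in $i$ with probability
$\PP(\ell=l,I=i\mid\ell\ge l)$, and otherwise it moves to the next clock state.
Unreachable states are omitted.

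We can couple $Y$ with $X$ so that $Y$ is absorbed in $I$ at a time $T$ which, given
$X$, is a sum of $\ell$ independent exponential variables of rate $m^2$. Then
\[
\int_0^\infty e^{-s}r(Y_s)\dd s=2-(2-I/m)e^{-T},\qquad X=2-(2-I/m)e^{-t},
\]
and these differ by at most $2|T-t|$. We have $|\ell/m^2-t|\le m^{-2}$, and the
Marcinkiewicz--Zygmund inequality gives $\|T-\ell/m^2\|_p\le C'_p\sqrt m/m^2$.
Lemma~\ref{lem-reward} completes the proof.
\end{proof}

\section{A lower bound in the absence of switch jumps}\label{S-lower}

The hard targets are uniform laws on finite sets $\Lambda$ with many more than $N$
points. Suppose that $V_0$ is very likely to be close to $\Lambda$. We follow the path
of $V$ over a random window of time that ends at $0$. The arithmetic structure of
$\Lambda$ will rule out large jumps in this window, and a martingale argument will rule
out any other motion between points of $\Lambda$. Mean reversion then ties $V_0$ to the
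regime at the start of the window, which has only $N$ possible values.

\subsection*{Construction of the target}

An arithmetic progression is not suitable, since a Poisson number of equal jumps
preserves it. We need sets that contain no approximate affine analogue of a Hilbert
cube. As for ordinary Hilbert cubes, cf.\ \cite{GR}, a random choice works. Fix once
and for all an integer $k$ such that
\begin{equation}\label{eq-k}
(21/20)^k>2(3k+6)(2k+1).
\end{equation}

\begin{definition}
Let $w>0$ and $x\in\RR$. For $l=1,\dots,k$ let
\[
g_l(y)=y+h_l+u_l(y-x),\qquad h_l>2w,\quad u_l\ge0.
\]
The set of \emph{vertices} $g_k^{e_k}\circ\dots\circ g_1^{e_1}(x)$, $e\in\{0,1\}^k$, is
called a \emph{$w$-cube}. Here $g^0$ is the identity. An \emph{$(n,d)$-grid} is a set
$\Lambda\subset[1/2,1]$ of $n$ points at mutual distance at least $d$ such that, for
$w=d/\sqrt n$, the set $\Lambda^w$ contains no $w$-cube.
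\end{definition}

\begin{lemma}\label{lem-grid}
There is $n_0$ with the following property. Let $n\ge n_0$ and $d\ge n^{-2}$, and take
$n$ intervals of length $d$ in $[1/2,1]$ at mutual distance at least $d$. Then there is
an $(n,d)$-grid with one point in each interval.
\end{lemma}

\begin{proof}
Choose the points independently and uniformly in the intervals. For every Borel set
$B\subset\RR^m$,
\begin{equation}\label{eq-count}
\PP(\text{some $m$-tuple of distinct points of $\Lambda$ lies in }B)\le d^{-m}\operatorname{Leb}(B).
\end{equation}
For large $n$ we have $n^{-5/2}\le w\le d/100$. All implied constants below are
absolute.

\emph{Step 1.} Call points $z_0<\dots<z_{21}$ of $\Lambda$ an \emph{orbit} if some map
$g(y)=sy+b$ with $s\ge1$ satisfies $|g(z_i)-z_{i+1}|\le2sw$ for $0\le i\le20$. We show
that with probability $1-o(1)$ there is no orbit.

The gaps $D_i=z_{i+1}-z_i\ge d$ of an orbit satisfy $D_{i+1}\ge sD_i-4sw\ge sD_i/2$.
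Thus $(s/2)^{20}d\le1$, so $s\le2n^{1/10}$ and $b=O(n^{1/10})$. Rounding $s$ and $b$ to
multiples of $w$ gives one of $O(n^{5.2})$ maps $\tilde g$, and
$|\tilde g(z_i)-z_{i+1}|\le6n^{1/10}w$ for all $i$. For fixed $\tilde g$, by
\eqref{eq-count}, such points exist with probability at most
\[
d^{-1}\big(12n^{1/10}w/d\big)^{21}=O(n^{2-8.4}).
\]
So an orbit exists with probability $O(n^{-1.2})$.

\emph{Step 2.} Suppose that there is no orbit and that $\Lambda^w$ contains a $w$-cube.
Put $E_0=\{x\}$ and $E_l=E_{l-1}\cup g_l(E_{l-1})$. These are sets of vertices, and
they lie in $[x,\infty)$. Let $\Lambda_l=\Lambda\cap E_l^w$. For each
$z\in\Lambda_{l-1}$ pick $y\in E_{l-1}$ within $w$ of $z$, and let $f(z)\in\Lambda_l$
be the point within $w$ of $g_l(y)$.

Since $g_l(y)>y+2w$, we have $f(z)>z$. Since $g_l$ does not decrease distances and
$d-2w>2w$, the map $f$ is injective. Moreover $|g_l(z)-f(z)|\le(2+u_l)w\le2(1+u_l)w$.
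As there is no orbit, iterating $f$ from any $z$ leads out of $\Lambda_{l-1}$ within
$20$ steps. By injectivity, each point of $\Lambda_l\setminus\Lambda_{l-1}$ is reached
from at most $20$ starting points. Hence $|\Lambda_l|\ge\frac{21}{20}|\Lambda_{l-1}|$,
and $|\Lambda_k|\ge m:=\lceil(21/20)^k\rceil$.

\emph{Step 3.} For a cube in $\Lambda^w$ we have $x\in[0,2]$ and $h_l=g_l(x)-x\le1$.
The vertices do not depend on $u_1$, so take $u_1=0$. For $l\ge2$ we have
$u_lh_1\le g_l(g_1(x))-x\le1$, whence $u_l\le1/(2w)\le n^3$. The vertices are
polynomials of degree at most $k$ in the parameters $(x,h,u)\in[0,n^3]^{2k+1}$.
Rounding these down to multiples of $n^{-3k-3}$ moves each vertex by $O(n^{-3})$, which
is at most $w$ for large $n$.

There are $O(n^{(3k+6)(2k+1)})$ rounded parameter vectors. For each of them, the
$2w$-neighbourhood of the vertices has measure at most $2^{k+2}w$. By \eqref{eq-count}
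it contains $m$ points of $\Lambda$ with probability $O(n^{-m/2})$. By \eqref{eq-k} and
Step~2, the probability of a cube without an orbit is $o(1)$. Together with Step~1 this
proves the lemma.
\end{proof}

\subsection*{A random time window}

The regimes may run at very different speeds, and multiplicative jumps may offset the
mean reversion. We therefore need a window adapted to the model, in which there is some
contraction but not too much. Put $\gamma=e^{-7}$.

\begin{lemma}\label{lem-window}
Consider a model \eqref{eq-SDE} without switch jumps whose stationary law exists and
is not concentrated at $0$. There are a Markov chain $\hJ$ on $S$, killed at an a.s.\
finite time $\zeta$, and a solution $(X_t)_{0\le t\le\zeta}$ of \eqref{eq-SDE} with
$\hJ$ in place of $J$, with the following properties. The symbols $\Pi$ and $A$ now
refer to this solution.
\begin{enumerate}
\item[(a)] $X_0\ge0$ is conditionally independent of $(\hJ,\Pi)$ given $\hJ_0$, and
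$X_\zeta$ has the stationary law.
\item[(b)] $\PP(\inf_{t\le\zeta}A_{t,\zeta}<\gamma)\le2^{-7}$.
\item[(c)] $\PP(A_{s,t}\le1/2\text{ for some }0\le s<t\le\zeta)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J^*$ and $\xi$ be the right-continuous versions of $(J_{-t})_{t\ge0}$ and
$(-\log A_{-t,0})_{t\ge0}$ in the original model. Then $(\xi,J^*)$ is a Markov additive
process, and $\xi$ has no positive jumps. The process $K$ is not identically zero, so
its total increase on $(-\infty,0]$ is a.s.\ infinite. Finiteness of \eqref{eq-stat}
then forces $\sup\xi=\infty$ a.s. So the times $\tau_r=\inf\{t:\xi_t\ge r\}$, $r>0$,
are positive and finite, and $\xi_{\tau_r}=r$.

\emph{Choice of killing rates.} For $\kappa\in\RR_+^S$ put
\[
s_i(\kappa)=\EE\Big[\exp\Big(-\int_0^{\tau_1}\kappa_{J^*_t}\dd t\Big)\,\Big|\,J_0^*=i\Big].
\]
This is continuous in $\kappa$. It tends to $0$ as $\kappa_i\to\infty$, uniformly in
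the other coordinates. Choose $\bar\kappa$ such that $s_i(\kappa)<1/2$ whenever
$\kappa_i=\bar\kappa$. By Brouwer's theorem there is $\kappa\in[0,\bar\kappa]^S$ with
\[
\kappa_i=\big(\kappa_i+s_i(\kappa)-\tfrac12\big)^+\wedge\bar\kappa,\qquad i\in S.
\]
No coordinate can equal $\bar\kappa$. Therefore $s_i(\kappa)\le1/2$ for all $i$, with
equality if $\kappa_i>0$. Also $\kappa\ne0$, as $s_i(0)=1$.

Using an independent exponential variable, kill $J^*$ at rate $\kappa_i$ in state $i$,
and let $\zeta<\infty$ be the killing time. The strong Markov property at
$\tau_1,\dots,\tau_6$ gives
\begin{equation}\label{eq-tau7}
\PP(\tau_7<\zeta)\le2^{-7}.
\end{equation}
The chain is alive when it first visits $\{i:\kappa_i>0\}$. From that moment, $\xi$
rises by $1$ before time $\zeta$ with probability exactly $1/2$.

\emph{Reversal.} Put $\hJ_t=J_{t-\zeta}$ for $0\le t<\zeta$ and $X_t=V_{t-\zeta}$, and
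shift and restrict $\Pi$ accordingly. Then \eqref{eq-tau7} gives (b), and the
observation following it gives (c). Given $(J,\zeta)$, the measure $\Pi$ is still
Poisson with the same intensity. The variable $V_{-\zeta}$ depends only on $J$ and
$\Pi$ before time $-\zeta$. So (a) follows from the strong Markov property of $J^*$ at
$\zeta$.

That $\hJ$ is a killed Markov chain is a case of Nagasawa's time reversal
\cite{Nagasawa}, which we check directly. Let $q^*_{ij}$ be the intensities of $J^*$,
and let $\omega_i\in(0,\infty)$ be the expected time it spends in $i$ before $\zeta$.
Counting entrances to $i$ and exits from $i$ gives
\[
\omega_i(|q^*_{ii}|+\kappa_i)=\pi_i+\sum_{j\ne i}\omega_jq^*_{ji}.
\]
Consider the chain with initial law $(\omega_i\kappa_i)_{i\in S}$, rate
$\omega_jq^*_{ji}/\omega_i$ from $i$ to $j$, and killing rate $\pi_i/\omega_i$. Its
total exit rates are $|q^*_{ii}|+\kappa_i$. Its density for visiting $i_r,\dots,i_0$
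with given holding times and then being killed equals that of the killed chain $J^*$
for $i_0,\dots,i_r$, because the factors $\omega$ cancel. Hence it has the law of
$\hJ$.
\end{proof}

\subsection*{Rigidity of concentrated laws}

\begin{proposition}\label{prop-rigid}
There are absolute constants $\theta\in(0,1/16]$ and $C_0\in\NN$, with
$C_0\ge n_0\vee16$, such that the following holds. Let $\Lambda$ be an $(n,d)$-grid
with $n\ge C_0N$, and put
\[
w=d/\sqrt n,\qquad\psi(x)=1\wedge\big(\dist(x,\Lambda)/w\big).
\]
If $\nu\in\cC_N$ satisfies $\int\psi\dd\nu\le\theta$, then $\nu(\Gamma^w)\ge1/4$ for
some $\Gamma\subset\Lambda$ with at most $N$ points.
\end{proposition}

We prepare the proof by two lemmas, both under the hypotheses of the proposition. Put
$\rho=d/64$. We take $C_0$ so large that $2w<\gamma\rho$, which in particular gives
$w<d/100$. As $\psi(0)=1$, the law $\nu$ is not concentrated at $0$. Let $\hJ$, $\zeta$
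and $X$ be as in Lemma~\ref{lem-window}, with flow $\Phi$. Then
\begin{equation}\label{eq-miss}
\PP(X_\zeta\notin\Lambda^w)\le\EE[\psi(X_\zeta)]\le\theta.
\end{equation}

\begin{lemma}\label{lem-jumps}
With $\alpha=2^{-7}$,
\[
\PP\Big(\sup_{t\le\zeta}\Delta X_t\ge\rho,\ \inf_{t\le\zeta}A_{t,\zeta}\ge\gamma\Big)
\le\alpha+e^\alpha(k/\alpha)^k\,\theta.
\]
\end{lemma}

\begin{proof}
Condition on $(\hJ,X_0)$, so that $\Pi$ is Poisson with the deterministic intensity
$\mathfrak m=\mathrm dt\,\nu_{\hJ_t}(\mathrm du,\mathrm dv)$ on
$(0,\zeta)\times\RR_+^2$. The compensator of the number of large jumps,
\[
C_t=\mathfrak m\{(s,u,v):s\le t,\ uX_{s-}+v\ge\rho\},
\]
is finite and continuous, because the path of $X$ is bounded. The set
\[
R=\{(t,u,v):C_t\le\alpha,\ uX_{t-}+v\ge\rho\}
\]
is predictable, and $\mathfrak m(R)=C_\zeta\wedge\alpha$. Thus
$\PP(\Pi(R)>0)\le\alpha$. If a large jump occurs although $\Pi(R)=0$, then
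$\mathfrak m(R)=\alpha$. It therefore suffices to bound the probability of
\[
E=\Big\{\Pi(R)=0,\ \mathfrak m(R)=\alpha,\ \inf_{t\le\zeta}A_{t,\zeta}\ge\gamma\Big\}.
\]

Let $\Pi'$ be an independent copy of $\Pi$, and put
$\widetilde\Pi=\Pi|_{R^c}+\Pi'|_R$. This point process has at most one point at each
time. In the joint filtration of $\Pi$ and $\Pi'$ its compensator is $\mathfrak m$,
which is deterministic and has no atoms in time. By Watanabe's characterization
\cite[Thm.~II.4.8]{JS} it is a Poisson measure with intensity $\mathfrak m$. So the
solution $\widetilde X$ driven by $\widetilde\Pi$ and started at $X_0$ has the same law
as $X$.

Now fix $\Pi$ in $E$. Then $\widetilde\Pi$ arises from $\Pi$ by adding a
Poisson($\alpha$) number of independent points with law $\mathfrak m|_R/\alpha$. Let
$p_l$ be the probability that adding exactly $l$ such points gives a terminal value
outside $\Lambda^w$. Draw $k$ such points and order them by time as $(t_l,u_l,v_l)$.
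Their times are a.s.\ distinct, and are not times of points of $\Pi$. Define
\[
g_l(y)=\Phi_{t_l,\zeta}\big((1+u_l)\Phi_{t_l,\zeta}^{-1}(y)+v_l\big).
\]
By the flow property, adding the points with $e_l=1$ changes the terminal value from
$X_\zeta$ to $g_k^{e_k}\circ\dots\circ g_1^{e_1}(X_\zeta)$. The affine map $g_l$ has
slope $1+u_l$, and
\[
g_l(X_\zeta)-X_\zeta=A_{t_l,\zeta}(u_lX_{t_l-}+v_l)\ge\gamma\rho>2w.
\]
So the $2^k$ terminal values form a $w$-cube, and one of them lies outside $\Lambda^w$.
Each subset of the unordered sample is itself an i.i.d.\ sample. Hence
$\sum_{l=0}^k\binom klp_l\ge1$. Using $\binom kl\le k^l/l!$, we obtain on $E$
\[
\PP\big(\widetilde X_\zeta\notin\Lambda^w\mid\hJ,X_0,\Pi\big)
\ge\sum_{l=0}^ke^{-\alpha}\frac{\alpha^l}{l!}\,p_l\ge e^{-\alpha}(\alpha/k)^k.
\]
Taking expectations and using \eqref{eq-miss} gives
$\PP(E)\le e^\alpha(k/\alpha)^k\theta$.
\end{proof}

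The next lemma is the source of the factor $\sqrt N$.

\begin{lemma}\label{lem-still}
If the absolute constants $\theta$ and $1/C_0$ are small enough, then
\[
\PP\Big(X_\zeta\in\Lambda^w,\ \sup_{t\le\zeta}|X_t-X_\zeta|\le2\rho\Big)\ge\frac78.
\]
\end{lemma}

\begin{proof}
Choose a $1$-Lipschitz function $\varphi:\RR\to[-w,w]$ that vanishes outside
$\Lambda^{2w}$ and satisfies $\varphi(x)=x-z$ whenever $z\in\Lambda$ and $|x-z|\le w$.
Let $\PP_i$ be the law of $(\hJ,\Pi)$ for the chain started in $i$, and put
\[
F_i(y)=\EE_i[\varphi(\Phi_{0,\zeta}(y))],\qquad H_i(y)=\EE_i[\psi(\Phi_{0,\zeta}(y))].
\]
These functions are continuous. We work in the augmented natural filtration of
$(\hJ,X)$. By the Markov property, the c\`adl\`ag martingale $M$ with terminal value
$\varphi(X_\zeta)$ satisfies $M_t=F_{\hJ_t}(X_t)$ for $t<\zeta$. Likewise, the
martingale with terminal value $\psi(X_\zeta)$ equals $H_{\hJ_t}(X_t)$ for $t<\zeta$.

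\emph{Step 1: a slope estimate.} Call $i$ \emph{good} if
$\PP_i(A_{0,\zeta}\ge\gamma)\ge1/2$. Let $i$ be good, let $1/4\le y\le y'\le y+4\rho$,
and suppose that $H_i(y)$ and $H_i(y')$ are at most $\gamma/100$. We claim that
\begin{equation}\label{eq-slope}
F_i(y')-F_i(y)\ge\frac\gamma4(y'-y).
\end{equation}
Write $A=A_{0,\zeta}$ and
$D=\varphi(\Phi_{0,\zeta}(y'))-\varphi(\Phi_{0,\zeta}(y))$. If $A>8$, both images
exceed $2$ and $D=0$. Hence always $D\ge-8(y'-y)$. Outside an event of
$\PP_i$-probability at most $\gamma/50$, both images lie in $\Lambda^w$. Then $A\le8$,
so they differ by at most $32\rho=d/2$ and are within $w$ of the same point of
$\Lambda$. In that case $D=A(y'-y)$. Altogether
\[
\EE_i[D]\ge\Big(\gamma\Big(\frac12-\frac1{50}\Big)-\frac{8\gamma}{50}\Big)(y'-y),
\]
which gives \eqref{eq-slope}.

\emph{Step 2: increments of $M$ over $N$ intervals.} We use stopping times familiar
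from L\'epingle's inequality \cite{Lepingle}. Put $\epsilon=w/\sqrt N$, $\sigma_0=0$
and $\sigma_r=\inf\{t>\sigma_{r-1}:|M_t-M_{\sigma_{r-1}}|\ge\epsilon\}$, and set
\[
Z=2N\epsilon+\frac1\epsilon\sum_{r\ge1:\,\sigma_r<\infty}(M_{\sigma_r}-M_{\sigma_{r-1}})^2.
\]
Since $|M|\le w$, orthogonality of increments gives $\EE[Z]\le3w\sqrt N$. The step
function equal to $M_{\sigma_r}$ on $[\sigma_r,\sigma_{r+1})$ is within $\epsilon$ of
$M$. Its jumps have size at least $\epsilon$, so its total variation is at most
$Z-2N\epsilon$. Hence, pathwise and for all $t_0<\dots<t_m$ with $m\le N$,
\begin{equation}\label{eq-Z}
\sum_{l=1}^m|M_{t_l-}-M_{t_{l-1}}|\le Z.
\end{equation}

\emph{Step 3: exceptional events.} The strong Markov property at the first visit to a
state that is not good shows, together with Lemma~\ref{lem-window}(b), that such a
visit has probability at most $2^{-6}$. By Lemmas~\ref{lem-window}(b) and
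\ref{lem-jumps}, a jump of size at least $\rho$ has probability at most
$2^{-6}+e^\alpha(k/\alpha)^k\theta$. The inequalities of Doob and Markov give
\[
\PP\Big(\sup_{t<\zeta}H_{\hJ_t}(X_t)>\frac\gamma{100}\Big)\le\frac{100\,\theta}\gamma,\qquad
\PP\Big(Z\ge\frac{\gamma\rho}4\Big)\le\frac{12w\sqrt N}{\gamma\rho}\le\frac{768}{\gamma\sqrt{C_0}}.
\]
We fix $\theta$ and $C_0$ such that these four events and
$\{X_\zeta\notin\Lambda^w\}$ have total probability at most $1/8$. Consider a path
outside all five events. \emph{Because there are no switch jumps}, we may assume that
$X$ is continuous at every jump time of $\hJ$ and at $\zeta$.

\emph{Step 4: erasing loops.} Suppose that $|X_t-X_\zeta|>2\rho$ for some $t$, and let
$t_0\in(0,\zeta)$ be the supremum of such $t$. On $[t_0,\zeta]$ the path stays within
$2\rho$ of $X_\zeta$, and hence above $1/4$. Also $|X_{t_0-}-X_\zeta|\ge2\rho$, so
$|X_{t_0}-X_\zeta|>\rho$. As long as $t_{l-1}<\zeta$, define
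\[
i_l=\hJ_{t_{l-1}},\qquad t_l=\sup\{t<\zeta:\hJ_t=i_l\}.
\]
The states $i_l$ are distinct, so $t_m=\zeta$ for some $m\le N$. The chain is in state
$i_l$ at time $t_{l-1}$ and just before $t_l$, and $X$ is continuous at $t_l$. Thus
$H_{i_l}\le\gamma/100$ at both $X_{t_{l-1}}$ and $X_{t_l}$, and
\[
M_{t_l-}-M_{t_{l-1}}=F_{i_l}(X_{t_l})-F_{i_l}(X_{t_{l-1}}).
\]
Now \eqref{eq-slope} and \eqref{eq-Z} give the contradiction
\[
\rho<\sum_{l=1}^m|X_{t_l}-X_{t_{l-1}}|\le\frac4\gamma Z<\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-rigid}]
Given $\hJ_0$, let $X_0'$ be a copy of $X_0$ that is independent of $(X_0,\hJ,\Pi)$.
Put $X'_t=\Phi_{0,t}(X'_0)$. By Lemma~\ref{lem-window}(a), $X'$ has the same law as
$X$. With probability at least $\frac12-\frac18-\frac18=\frac14$, the event in
Lemma~\ref{lem-window}(c) occurs and both paths satisfy the conclusion of
Lemma~\ref{lem-still}.

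On this event $D_t=|X_t-X_t'|$ stays within $4\rho$ of $D_\zeta$, and
$D_t=A_{s,t}D_s\le D_s/2$ for some $s<t$. Thus
$D_\zeta-4\rho\le(D_\zeta+4\rho)/2$, that is, $D_\zeta\le12\rho$. It follows that
$|X_\zeta-X'_0|\le14\rho<d/4$. We have shown
\[
\PP\big(X_\zeta\in\Lambda^w,\ |X_\zeta-X_0'|<d/4\big)\ge1/4.
\]
Given $\hJ_0$, the variables $X_\zeta$ and $X'_0$ are independent. So there are numbers
$x_j$, $j\in S$, such that this inequality remains true with $x_{\hJ_0}$ in place of
$X'_0$. For each $j$, at most one point of $\Lambda$ lies within $d/4+w$ of $x_j$. Let
$\Gamma$ be the set of these points.
\end{proof}

\subsection*{The optimal rate}

We now prove the lower bound in \eqref{eq-main}. It holds for the larger class $\cC_N$,
whose models may combine BNS and COGARCH dynamics.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}
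\item[(a)] For every $N\in\NN$ there is an atomless $\mu\in\cP$ with
\[
W_1(\mu,\cC_N)\ge cN^{-3/2}\qquad\text{and}\qquad d_K(\mu,\cC_N)\ge cN^{-1}.
\]
\item[(b)] For every sequence $\varepsilon_N\to0$ there is a single atomless
$\mu\in\cP$ with $W_1(\mu,\cC_N)\ge\varepsilon_NN^{-3/2}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda$ be an $(n,d)$-grid with $n=C_0N$. Call the intervals
$[z-\theta w/2,z+\theta w/2]$, $z\in\Lambda$, its \emph{cells}. We claim that every law
$\mu$ giving mass $1/n$ to each cell satisfies
\begin{equation}\label{eq-cells}
W_1(\mu,\nu)\ge\frac{\theta w}2\qquad\text{and}\qquad d_K(\mu,\nu)\ge\frac\theta{4n}
\qquad\text{for all }\nu\in\cC_N.
\end{equation}
Suppose that one of these inequalities fails. Then
$|\int f\dd\mu-\int f\dd\nu|\le\theta/2$ for every $1/w$-Lipschitz function $f$ of
total variation at most $2n$. Taking $f=\psi$ gives $\int\psi\dd\nu\le\theta$. With
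$\Gamma$ from Proposition~\ref{prop-rigid}, take next
$f(x)=(1-\dist(x,\Gamma^w)/w)^+$. Then $\int f\dd\nu\ge1/4$, while
$\int f\dd\mu\le N/n\le1/16$. This contradiction proves \eqref{eq-cells}.

(a) Cut $[5/8,7/8]$ into $2n$ intervals of length $d=1/(8n)$, and apply
Lemma~\ref{lem-grid} to every second one. Let $\mu$ be the uniform distribution on the
union of the cells. As $w=n^{-3/2}/8$, the claim follows from \eqref{eq-cells}.

(b) We construct nested families of cells, starting from those in (a) for $N=1$.
Suppose that the current family has $n'$ cells of length $\ell'$. Let $N$ be a large
multiple of $n'$, and let $n=C_0N$. Cut the middle half of each cell into $2n/n'$
intervals of length $d=\ell'n'/(4n)$, and keep every second one. For large $N$,
Lemma~\ref{lem-grid} provides an $(n,d)$-grid, and each old cell contains $n/n'$ new
cells. Moreover
\[
\frac{\theta w}2=\frac{\theta\ell'n'}{8C_0^{3/2}}\,N^{-3/2}\ge\varepsilon_NN^{-3/2}
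\]
if $N$ is large enough. Iterating, we obtain a Cantor set. It carries an atomless law
$\mu$ that gives equal mass to all cells of the same stage. Now apply \eqref{eq-cells}
at every stage.
\end{proof}

Since $W_p\ge W_1$ and $\cM_N\subset\cC_N$, Theorems~\ref{thm-upper} and
\ref{thm-lower} prove \eqref{eq-main}.

\begin{corollary}\label{cor-sep}
Let $0<\varepsilon\le c/3$. In both models there is a stationary law $\nu$ with two
regimes and switch jumps such that $W_1(\nu,\cP)\le\varepsilon/2$ and
\[
W_1(\nu,\cC_N)\le\varepsilon\quad\Longrightarrow\quad N>\Big(\frac c{3\varepsilon}\Big)^{2/3}.
\]
One may require either $\Delta\xi\equiv0$ or $\Delta\eta\equiv0$. Conversely, every law
$\nu$ with $W_1(\nu,\cP)\le\varepsilon/2$ satisfies $W_1(\nu,\cM_N)\le\varepsilon$ once
$N\ge(2C_1/\varepsilon)^{2/3}$, with $C_1$ from Theorem~\ref{thm-upper}.
\end{corollary}

\begin{proof}
Let $N_0=\lfloor(c/(3\varepsilon))^{2/3}\rfloor$. Theorem~\ref{thm-lower}(a) gives
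$\mu\in\cP$ with $W_1(\mu,\cC_{N_0})\ge3\varepsilon$. By Proposition~\ref{prop-two} we
can choose $\nu$ within $\varepsilon/2$ of $\mu$, and then
$W_1(\nu,\cC_{N_0})>\varepsilon$. The converse follows from Theorem~\ref{thm-upper}.
\end{proof}

\begin{remark}
In the Kolmogorov distance the dynamics gives no gain in order over a static mixture.
An atomless $\mu\in\cP$ is within $1/(2N)$ of the uniform law on its quantiles of
orders $(2i-1)/(2N)$, $i=1,\dots,N$. By Lemma~\ref{lem-reward}, that law is a weak
limit of laws in $\cM_N$. As the distribution function of $\mu$ is uniformly
continuous, $d_K(\mu,\cM_N)\le1/(2N)$. So by Theorem~\ref{thm-lower}(a), the worst-case
Kolmogorov error over atomless targets has exact order $N^{-1}$.
\end{remark}

\section{Discussion and outlook}\label{S-end}

For approximation of laws on $[0,1]$, the enlarged range noted in \cite{Behme} is as
large as it could be, already with two regimes. This is due to the switch jumps.
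Without them, arbitrary L\'evy measures and arbitrary transition graphs improve on the
construction in Theorem~\ref{thm-upper} by at most a constant factor in the worst case.

The lower bound uses that jumps within a regime go upwards, as they do in both models.
Some condition of this kind is needed. If jumps $V\mapsto\varepsilon V+Y$ at unit rate
were allowed, a single regime with small $a_1$ and $b_1$ would approximate the law of
any bounded $Y\ge0$.

Our results concern the marginal law of the squared volatility, not that of the
returns. They are worst-case statements, and the proof yields only a very small
constant $c$. The constructions use regimes with widely separated time scales. It would
be of interest to find the optimal rates for targets with smooth densities, and for
models in which the ratios of the mean reversion speeds are bounded.

\end{document}
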